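# Sharp Lifetimes of Strategic Bands in Nonlocal Coordination Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous coordination game of McAlister, Fefferman and Mengesha with recognition radius $r$, stationary profiles consist of finitely many strategic bands. Theory allows the bands to be $r$ apart, while simulations mostly place them $2r$ apart, and the discrepancy was conjectured to reflect stability. We determine, up to constant factors, the least time in which a perturbation of $L^1$ size $\epsilon$ can move a banded profile by a small fixed amount. We assume a continuous, symmetric, strictly positive kernel and a recognition function in a class containing the bump function used in the simulations. The time is the minimum, over the gaps $L$ between neighboring bands, of $1/(\epsilon\log(1/\epsilon))$ for $L=r$, of $1/\epsilon$ for $r<L<2r$, of $\epsilon^{-2}\log\log(1/\epsilon)$ for $L=2r$, and of $\epsilon^{-2}$ for $L>2r$. In this setting, no profile with two or more bands is stable in $L^1$, and the longest order of lifetime occurs exactly when every gap is $2r$.

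## 1 Introduction

Populations that benefit from agreement often divide into communities, each with its own dialect, standard or convention. When two conventions are too far apart to be mutually intelligible, neither community has a reason to move toward the other. A few individuals with intermediate strategies can change this, because they pass influence between groups that would otherwise ignore each other. How long can a divided population withstand such a minority, and how does the answer depend on the distance between its conventions?

McAlister, Fefferman and Mengesha [6] model coordination by a nonlinear nonlocal diffusion equation. Suppose that all players interact and that strategies are recognized only within a radius $r$. They prove that a bounded stationary profile with oscillation $R$ has $b\le\lfloor R/r\rfloor+1$ bands. Their experiments suggest the stronger bound $b\le\lfloor R/2r\rfloor+1$, with most bands $2r$ apart. They conjecture that stability explains the difference, and they leave open whether all profiles with $b=R/r+1$ are unstable in $L^1$ [6, §7.3.2].

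We settle both questions for continuous, symmetric, positive kernels and a class of recognition functions that includes their bump function. Every profile with two or more bands turns out to be unstable, so stability alone cannot separate the two bounds. The time scale of the instability does separate them. We prove lower bounds on this time and construct perturbations that attain them. A gap of length $L$ contributes the scale

$$
\Theta(L,\epsilon)=\begin{cases}\epsilon^{-1}/\log(1/\epsilon)& L=r,\\ \epsilon^{-1}& r<L<2r,\\ \epsilon^{-2}\log\log(1/\epsilon)& L=2r,\\ \epsilon^{-2}& L>2r,\end{cases}
$$

and the gap with the smallest scale determines the lifetime.

Section 2 gives the background and the hypotheses. Section 3 develops the lower bounds and the matching examples. Section 4 states the resulting classification and compares it with the experiments of [6], and Section 5 discusses its limits. The proofs are in Appendix A.

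## 2 Model setup

### 2.1 Game-theoretic background

The players form a bounded open set $\Omega\subset\mathbb R^d$, with Lebesgue measure normalized so that $|\Omega|=1$. Player $x$ uses the strategy $u(x)\in\mathbb R$ and earns $\int_\Omega K(x,y)\rho(u(x)-u(y))\,dy$. As shown in [6], myopic best response with a quadratic cost of adjustment leads to

$$
u_t(x,t)=\int_\Omega K(x,y)\,\rho'\big(u(x,t)-u(y,t)\big)\,dy,\qquad u(\cdot,0)=u_0. \tag{1}
$$

For constant $K$ this is a bounded confidence model in the tradition of Hegselmann and Krause [4].

The closest earlier work is by Blondel, Hendrickx and Tsitsiklis [1, 2]. They consider an unstructured population whose interaction is cut off discontinuously at distance $r$, and they add one agent of vanishing weight. In continuous time, an equilibrium withstands this perturbation exactly when any two clusters, of weights $W\le W'$, are more than $(1+W/W')r$ apart [2, Theorem 3]. Ceragioli and Frasca [3] prove a related criterion. The idea of a light bridge between heavy clusters comes from [1, 2], as does the use of monotone partial sums. A single agent cannot bridge a gap wider than $2r$, and our examples for such gaps use groups of players that pull on one another.

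Hendrickx and Olshevsky [5] use the symmetrization identity (3) below to obtain Lyapunov functions. Park and Pego [7] show that small perturbations can cause slow but substantial drift in a different nonlocal gradient flow. We know of no earlier matching bounds for the lifetimes studied here.

### 2.2 Hypotheses

We always assume the following.

- **(K)** $K$ is symmetric, continuous and strictly positive on $\overline\Omega\times\overline\Omega$.
- **(R)** $\rho\in C^2(\mathbb R)$ is even, $\rho=0$ on $[r,\infty)$, $\rho'<0$ on $(0,r)$, and $\rho''(0)<0$.

Write $f=-\rho'$ and $\phi(h)=f(r-h)$. Thus $\phi(h)$ is the attraction felt at depth $h$ inside the recognition radius. For the borderline gaps $r$ and $2r$ we need one more hypothesis, in which $\asymp$ means equality up to constant factors.

- **(B)** $\phi'(h)/\phi(h)\asymp h^{-2}$ as $h\downarrow0$.

The experiments in [6, §6] use a Gaussian kernel and $\rho(z)=\exp(-1/(1-z^2/r^2))$ for $|z|<r$. All three hypotheses hold there, with $h^2\phi'(h)/\phi(h)\to r/2$.

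### 2.3 Bands and their lifetime

By [6, Theorem 7.3], every bounded stationary solution agrees almost everywhere with a profile

$$
u^*=\sum_{k=1}^b c_k\chi_{S_k},\qquad L_k:=c_{k+1}-c_k\ge r,
$$

where the sets $S_k$ have positive measure and partition $\Omega$. Conversely, every such profile is stationary. Fix one with $b\ge2$. We call the $L_k$ its *gaps* and put $p_k=(c_k+c_{k+1})/2$.

Fix also a compact interval $I\supseteq[c_1,c_b]$. A solution is *admissible* if $u_0$ is measurable, takes values in $I$, and satisfies $\|u_0-u^*\|_1<\epsilon$. For a tolerance $\sigma>0$, the *lifetime* of $u^*$ is

$$
\tau(\epsilon)=\inf\{t\ge0:\ \|u(t)-u^*\|_1>\sigma\text{ for some admissible solution}\}.
$$

Both inequalities are strict and the flow is continuous in $L^1$, so restricting to smooth initial data does not change $\tau$.

Throughout, $\epsilon$ is sufficiently small. The positive constants $c,C$ may depend on $K,\rho,u^*,I,\sigma$, but never on $\epsilon$, on time, or on the solution.

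## 3 Model analysis

### 3.1 Cores and flux

Each player follows the scalar equation $\dot s=G[u(t)](x,s)$, where

$$
G[u](x,s)=\int_\Omega K(x,y)f(u(y)-s)\,dy .
$$

We call the part of this integral over a set of players the *pull* of that set. The field $G$ is bounded, and

$$
|G[u](x,s)-G[v](x,s')|\le C\big(|s-s'|+\|u-v\|_1\big). \tag{2}
$$

Picard iteration therefore gives a unique global solution, defined for every $x$, for each bounded measurable $u_0$. It depends continuously on $u_0$ in $L^1$.

Let $\psi$ be continuous and piecewise $C^1$, and let $\psi'$ be its right derivative. Exchanging $x$ and $y$ gives, for almost every $t$,

$$
\frac{d}{dt}\int_\Omega\psi(u)=-\frac12\iint K(x,y)\,f(u(y)-u(x))\,\big[\psi'(u(y))-\psi'(u(x))\big]\,dx\,dy. \tag{3}
$$

Corners of $\psi$ cause no difficulty, because $u_t(x,\cdot)$ vanishes almost everywhere on each level set of $u(x,\cdot)$. It follows that the mean is conserved and that values remain in $I$. We will use the *dissipation*, the *flux* across a level $s$, and the *total payoff*:

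$$
\begin{aligned}
D(t)&=\iint K(x,y)\,(u(y)-u(x))\,f(u(y)-u(x))\,dx\,dy,\\
J(s,t)&=\iint_{\{u(x)<s\le u(y)\}}K(x,y)\,f(u(y)-u(x))\,dx\,dy,\\
P(t)&=\iint K(x,y)\,\rho(u(x)-u(y))\,dx\,dy .
\end{aligned}
$$

All three integrands are nonnegative, and

$$
\frac{d}{dt}\int u^2=-D,\qquad \frac{d}{dt}\int\min(u,s)=J(s,t),\qquad \dot P=2\int u_t^2\ge0. \tag{4}
$$

In particular, $\int_0^\infty D\,dt\le C$.

Choose $0<\gamma\le r/10$ so that $4\gamma$ is smaller than each nonzero number among $|L_k-r|$ and $|L_k-2r|$. The proofs impose finitely many further upper bounds on $\gamma$, depending only on $K,\rho,u^*$.

An admissible solution is *quiet on $[0,T]$* if

$$
N(t):=\sup_{0\le t'\le t}\|u(t')-u^*\|_1\le\sigma\qquad\text{for }t\le T .
$$

Let $F$ be a set of deviating players such that $|F|\le2\epsilon/\gamma$ and $|u_0-u^*|\le\gamma/2$ outside $F$. The sets $A_k=S_k\setminus F$ are the *cores*. Let $a_k(t)$ be the mean of $u(t)$ over $A_k$, and put

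$$
\Phi_k(t)=\sum_{i\le k}|A_i|\,\big(a_i(t)-a_i(0)\big).
$$

**Lemma 3.1 (Cores stay together).** *If $\gamma$ is small and $\sigma$ is small enough in terms of $\gamma$, a solution that is quiet on $[0,T]$ has the following properties there.*

*(a) $G[u(t)](x,c_k+\gamma)<0<G[u(t)](x,c_k-\gamma)$ for all $x\in\overline\Omega$ and all $k$.*

*(b) Outside $F$ we have $|u-u^*|\le|u_0-u^*|+C_1N(t)$, where $C_1\sigma<\gamma/2$.*

*(c) If no gap equals $r$, then $|\dot a_k|\le C\epsilon$ and $\operatorname{osc}_{A_k}u(t)\le e^{-ct}\operatorname{osc}_{A_k}u_0+C\epsilon$.*

We fix such $\gamma$ and $\sigma$ from now on. Little mass lies between the cores, so the accumulated flux is nearly the same at all levels in a gap.

**Lemma 3.2 (Flux moves the bands).** *Let $u$ be quiet on $[0,T]$. If $s$ separates the values on $A_k$ from those on $A_{k+1}$ at times $t_1\le t_2\le T$, then*

$$
\Phi_k(t_2)-\Phi_k(t_1)=\int_{t_1}^{t_2}J(s,t)\,dt+O(\epsilon). \tag{5}
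$$

*Moreover, for $t\le T$,*

$$
a_k(t)-a_k(0)=\frac{\Phi_k-\Phi_{k-1}}{|A_k|},\qquad \Phi_0=0,\qquad \Phi_b=O(\epsilon), \tag{6}
$$

$$
N(t)\le C\epsilon+2\sum_{k<b}\int_0^tJ(p_k,t')\,dt'. \tag{7}
$$

The borderline gaps involve a further scale. It is roughly the depth at which the pull of a core overtakes the pull of the deviating players on one another.

**Lemma 3.3 (The edge of recognition).** *Assume (B). There is $h_0\in(0,r)$ such that $\phi(h)/h^2$ increases on $(0,h_0]$. Define $\eta\in(0,h_0)$, $\ell$ and $\lambda$ by*

$$
\phi(\eta)=\epsilon\eta^2,\qquad \ell=\eta^2,\qquad \lambda=\log(1/\eta).
$$

*Then the following hold.*

*(a) $\eta\asymp1/\log(1/\epsilon)$, $\lambda\asymp\log\log(1/\epsilon)$, and $\epsilon\le\phi(2\eta)=o(\ell)$.*

*(b) $\phi(\eta+s)\ge\epsilon\ell e^{cs/\ell}$ for $0\le s\le\eta$, and $\phi(\eta\pm M\ell)\asymp\epsilon\ell$ for each fixed $M$.*

*(c) $f(z)\ge c\,\epsilon s^2/\ell$ whenever $s\ge0$ and $\ell\le z\le r-\eta-s$.*

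*(d) $\int_h^{h_0}ds/\phi(s)\le Ch^2/\phi(h)$ for $0<h\le h_0$.*

When (B) is assumed, we require $2\gamma\le h_0$. By (a), every positive power of $\epsilon$ is negligible compared with $\ell$.

### 3.2 Lower bounds

If a gap exceeds $r$, any interacting pair across its midpoint includes a deviating player, so the flux is $O(\epsilon)$. If it exceeds $2r$, both players must be deviating, so the flux is $O(\epsilon^2)$.

At a gap of exactly $2r$, deviating players can linger only in an interval of length about

$$
\omega_k(t):=a_{k+1}(t)-a_k(t)-2(r-\eta).
$$

The force they can transmit is proportional to this length.

**Lemma 3.4 (Flux across a gap of $2r$).** *Assume (B), that all gaps are at least $2r$, and that $L_k=2r$. Let $u$ be quiet on $[0,T]$. Let $t_0=C\log(1/\epsilon)$ be large enough that Lemma 3.1(c) makes all core oscillations $O(\epsilon)$ from then on. Suppose that $t_0\le t_1\le t_2\le T$, that $\omega_k(t_1)\ge0$, and that every mean stays within $\ell$ of its value at $t_1$ during $[t_1,t_2]$. Then*

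$$
\Phi_k(t_2)-\Phi_k(t_1)\le C\epsilon+C\epsilon^2\big(\omega_k(t_1)+\ell\big)(t_2-t_1).
$$

The bridge therefore weakens as it shortens. Reducing $\omega_k$ from $2\eta$ to order $\eta^2$ takes time at least of order $\epsilon^{-2}\log(1/\eta)$, which explains the iterated logarithm.

**Proposition 3.5 (Lower bound).** *If the smallest gap is $r$ or $2r$, assume (B). Then $\tau(\epsilon)\ge c\min_k\Theta(L_k,\epsilon)$.*

### 3.3 Matching examples

A position between two bands may be repelling, and it varies with the player's location. We therefore prescribe where the deviating players end and solve backward for where they start, in the spirit of the Lyapunov–Perron method. Put $\mu=\epsilon/(2|I|)$.

**Lemma 3.6 (Aiming the deviating players).** *Let $T<\tau(\epsilon)$, fix $j<b$, and put $Q=[c_j+\gamma,c_{j+1}-\gamma]$. Let $F$ be a finite disjoint union of measurable sets $F_i$, with $|F|\le\mu$. Let $T_i\in[0,T]$, and let $\zeta_i:L^1(\Omega)\to Q$ be continuous. Then there is a solution, quiet on $[0,T]$ and with $u_0=u^*$ outside $F$, such that for every $x\in F_i$,*

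$$
u(x,T_i)=\zeta_i(u(T_i)),\qquad u(x,t)\in Q\quad\text{for }0\le t\le T_i .
$$

For a gap below $2r$, one group aimed at the midpoint suffices. For a gap above $2r$, we aim at a configuration whose payoff is too low for the players to have been nearly at rest at any earlier time. For a gap of $2r$ we use three groups. Two of them shorten the gap, and a lighter third group carries it through its slowest stage.

**Proposition 3.7 (Upper bound).** *If the smallest gap is $r$ or $2r$, assume (B). Then $\tau(\epsilon)\le C\min_k\Theta(L_k,\epsilon)$.*

## 4 Stationary solutions

### 4.1 Characterizing lifetimes

Propositions 3.5 and 3.7 together give the main result.

**Theorem 4.1 (Sharp lifetimes).** *Assume (K) and (R), and let $u^*$ be a bounded stationary solution with $b\ge2$ bands. If its smallest gap is $r$ or $2r$, assume also (B). There is $\sigma_0>0$, depending on $K,\rho,u^*$, such that for each fixed $\sigma\in(0,\sigma_0]$,*

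$$
\tau(\epsilon)\asymp\min_{1\le k<b}\Theta(L_k,\epsilon)\qquad\text{as }\epsilon\to0 .
$$

**Corollary 4.2.** *Assume (K), (R) and (B). Let $u^*$ and $\sigma$ be as in Theorem 4.1, and let $R=c_b-c_1$.*

1. *The profile $u^*$ is not Lyapunov stable in $L^1$.*
2. *We have $\epsilon\tau(\epsilon)\to0$ if and only if some gap equals $r$. This includes every profile with $b=R/r+1$.*
3. *We have $\epsilon\tau(\epsilon)\to\infty$ if and only if all gaps are at least $2r$. For given $R\ge2r$, the largest number of bands in such a profile is $\lfloor R/2r\rfloor+1$.*
4. *We have $\epsilon^2\tau(\epsilon)\to\infty$ if and only if every gap equals $2r$.*

*Proof.* The lifetime is finite for all small $\epsilon$ while $\sigma$ stays fixed, which gives the first statement. The others follow from the formula for $\Theta$ and from $R=\sum_kL_k$. ∎

### 4.2 Comparison to numerical results

The corollary confirms the instability anticipated in [6] for $b=R/r+1$, and shows that these profiles have the shortest order of lifetime. It also limits possible improvements of [6, Theorem 7.6], which finds $L^\infty$-stable local Nash equilibria arbitrarily close to every stationary solution. Under our hypotheses, $L^\infty$ stability cannot be replaced there by $L^1$ stability.

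The experimental bound $\lfloor R/2r\rfloor+1$ is exactly the maximal number of bands compatible with a lifetime of order greater than $1/\epsilon$. In addition, [6, §6] reports a spacing of $0.4$ between noncentral bands when $r=0.2$. This is the spacing at which $\Theta$ is largest.

## 5 Conclusion

For the kernels and recognition functions considered here, every division into bands can be disturbed by an arbitrarily small minority, but the time needed depends sharply on the gaps. Between $r$ and $2r$, a single intermediary can reach both communities, and the time is inversely proportional to the size of the minority. Above $2r$, influence must pass between intermediaries, and the time is inversely proportional to the square of that size. At $2r$ the intermediaries have almost no room to spread out, and the time is longer still.

These are worst-case results, and the examples use carefully chosen initial strategies. We have not proved that linear initial data select the spacing $2r$, so the agreement with the experiments does not establish a selection mechanism. Kernels with a finite horizon, asymmetric interactions, and the borderline gaps without (B) are also outside the theorem.

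## References

[1] V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. On Krause's multi-agent consensus model with state-dependent connectivity. *IEEE Trans. Automat. Control* 54, 2009. arXiv:0807.2028.

[2] V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. *SIAM J. Control Optim.* 48, 2010. arXiv:0907.4662.

[3] F. Ceragioli and P. Frasca. Continuous-time discontinuous equations in bounded confidence opinion dynamics. arXiv:1010.0066, 2010.

[4] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *J. Artificial Societies and Social Simulation* 5(3), 2002.

[5] J. M. Hendrickx and A. Olshevsky. On symmetric continuum opinion dynamics. *SIAM J. Control Optim.* 54, 2016. arXiv:1311.0355.

[6] J. S. McAlister, N. H. Fefferman and T. Mengesha. Nonlinear nonlocal diffusion equations for the analysis of coordination. arXiv:2506.13929, 2025.

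[7] S. Park and R. L. Pego. Convergence and non-convergence in a nonlocal gradient flow. arXiv:2308.04281, 2023.

## Appendix A. Proofs of the main results

### Proof of Lemma 3.1

We have

$$
G[u^*](x,s)=\sum_i f(c_i-s)\int_{S_i}K(x,y)\,dy,
$$

and each integral lies between two positive constants. Also $f'(0)>0$, while $f$ and $f'$ vanish outside $(-r,r)$. Hence, for small $\gamma$,

$$
\operatorname{sgn}(s-c_k)\,G[u^*](x,s)\le-c|s-c_k|\qquad\text{for }|s-c_k|\le\gamma .
$$

By (2), replacing $u^*$ with $u(t)$ changes the field by at most $CN(t)$. This proves (a) for small $\sigma$.

For $x\in A_k$, the strategy stays within $\gamma$ of $c_k$ by (a), and

$$
\tfrac{d}{dt}|u-c_k|\le-c|u-c_k|+CN(t).
$$

Since $N$ is nondecreasing, (b) follows.

If no gap equals $r$, distinct cores do not interact. Interactions within a core cancel in its mean, so $|\dot a_k|\le C|F|\le C\epsilon$. For $x,y\in A_k$ we may write $K(x,y)f(u(y)-u(x))=\kappa\,(u(y)-u(x))$ with $c\le\kappa\le C$. With $U=\sup_{A_k}u$, this gives

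$$
u_t(x)\le C(U-u(x))-c(U-a_k)+C\epsilon .
$$

The velocities are Lipschitz in time uniformly in $x$, so $\dot U\le-c(U-a_k)+C\epsilon$ almost everywhere. Combining this with the corresponding inequality for the infimum proves (c). ∎

### Proof of Lemma 3.2

When $s$ separates the two cores,

$$
\int\min(u,s)=\sum_{i\le k}|A_i|a_i+s\sum_{i>k}|A_i|+O(\epsilon).
$$

Thus (5) follows from (4). The identities (6) follow from the definition of $\Phi_k$ and conservation of the mean.

For (7), apply (3) to $\psi(s)=\min_k|s-c_k|$. Its right derivative is nondecreasing on each of the intervals into which the midpoints $p_k$ divide the line. Pairs not separated by a midpoint therefore contribute nonpositively. Since $|\psi'|\le1$,

$$
\frac{d}{dt}\int\psi(u)\le2\sum_{k<b}J(p_k,t).
$$

Finally, $\int\psi(u_0)<\epsilon$, we have $\psi(u)=|u-u^*|$ outside $F$, and $\int_F|u-u^*|\le C\epsilon$. ∎

### Proof of Lemma 3.3

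Choose $h_0$ so that $c\le h^2\phi'/\phi\le C$ and $2h\le c/2$ on $(0,h_0]$. Then

$$
\Big(-\frac{h^2}{\phi}\Big)'=\frac{h^2\phi'/\phi-2h}{\phi}\ge\frac{c}{2\phi}.
$$

This gives the monotonicity and (d).

Integrating (B) gives $\log(1/\phi(h))\asymp1/h$ as $h\to0$. Hence $\eta$ is well defined, $\eta$ and $\lambda$ have the stated orders, and $\phi(2\eta)\le e^{-c/\eta}=o(\ell)$. On $[\eta/2,2\eta]$ we have $(\log\phi)'\asymp1/\ell$, which gives (b). Taking $s=\eta$ gives $\phi(2\eta)\ge\epsilon\ell e^{c/\eta}\ge\epsilon$ and completes (a).

For (c), first suppose that $z\le r-h_0$. Then $f(z)\ge c\ell$, which is much larger than $\epsilon/\ell$. Otherwise, monotonicity and (b) give

$$
f(z)\ge\epsilon\ell\exp\big(c\min(s,\eta)/\ell\big).
$$

If $s\le\eta$, use $e^x\ge x^2/2$. If $s>\eta$, use $e^{c/\eta}\ge\ell^{-2}$ and $s\le r$. ∎

### Proof of Lemma 3.4

Write $\omega=\omega_k(t_1)$. Translate strategies so that $a_k(t_1)=-a$ and $a_{k+1}(t_1)=a$, where $a=r-\eta+\omega/2$. During $[t_1,t_2]$, the cores $A_k$ and $A_{k+1}$ lie within $2\ell$ of $-a$ and $a$. We compare $J(0,t)$ with

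$$
J_\pm=J(\pm(a-3\ell),t).
$$

Every pair contributing to $J(0,t)$ has a member in $F$. Let $F'=\{|u|<a-3\ell\}\subset F$. If either member of the pair lies outside $F'$, their strategies are at least $r-\eta-3\ell$ apart. By Lemma 3.3(b), such pairs contribute at most

$$
C\epsilon\,\phi(\eta+3\ell)\le C\epsilon^2\ell .
$$

For the other pairs, $f(u(y)-u(x))\le C(|u(x)|+|u(y)|)$. Therefore

$$
J(0,t)\le C\epsilon^2\ell+C\epsilon\int_{F'}|u| .
$$

Fix $M\ge4$, and consider $x\in F'$ with $|u(x)|=\omega/2+s$ and $s\ge M\ell$. Its distance to each member of the nearer core lies in $[\ell,\,r-\eta-s/2]$. By Lemma 3.3(c), it contributes at least $c\epsilon s^2/\ell\ge cM\epsilon s$ per unit mass to $J_++J_-$. Hence

$$
J(0,t)\le C\epsilon^2(\omega+M\ell)+\frac CM\,(J_++J_-),
$$

with $C$ independent of $M$. Choose $M\ge4C$ and integrate in time. By (5), each of the three flux integrals equals $\Phi_k(t_2)-\Phi_k(t_1)+O(\epsilon)$. The last term can thus be absorbed on the left. ∎

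### Proof of Proposition 3.5

Take an admissible solution whose distance from $u^*$ first reaches $\sigma$ at time $T$. Put $F=\{|u_0-u^*|>\gamma/2\}$. We must bound $T$ from below. Lemma 3.1(b) and the choice of $\gamma$ give

$$
J(p_k,t)\le C\epsilon\ \text{ if }L_k>r,\qquad J(p_k,t)\le C\epsilon^2\ \text{ if }L_k>2r. \tag{8}
$$

**The smallest gap lies in $(r,2r)$.** By (7) and (8), $\sigma\le C\epsilon(1+T)$, so $T\ge c/\epsilon$.

**The smallest gap is $r$.** Let $L_k=r$, $x\in A_k$ and $y\in A_{k+1}$. Since $\phi$ is increasing and Lipschitz on $[0,2\gamma]$, Lemma 3.1(b) gives

$$
f(u(y)-u(x))\le\phi(2C_1N)+C|u_0-u^*|(x)+C|u_0-u^*|(y).
$$

Thus $J(p_k,t)\le C\epsilon+C\phi(2C_1N(t))$. As long as $2C_1N\le\eta$, all the fluxes in (7) are $O(\epsilon)$, and $N(t)\le C\epsilon(1+t)$. Since $N$ must reach $\eta/(2C_1)$ before it reaches $\sigma$, we obtain $T\ge c\eta/\epsilon$.

**All gaps are at least $2r$.** If all exceed $2r$, then (7) and (8) give $T\ge c\epsilon^{-2}$. Suppose now that some gap equals $2r$.

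The bound $N(t)\le C\epsilon(1+t)$ shows that $T>t_0$. Lemma 3.1(c) shows that $\Phi_k(t_0)=O(\sqrt\epsilon)$ for all $k$. Since $a_k(0)=c_k+O(\epsilon)$, it also shows that $\omega_k(t_0)\ge\eta$ whenever $L_k=2r$.

Divide $[t_0,T]$ into windows of length $\epsilon^{-3/2}$, the last possibly shorter. Call a window *good* if, at its start, $\omega_k\ge0$ for every gap $L_k=2r$. Let $\Delta$ denote the increment from the start of a good window. Until some mean has moved by $\ell$, Lemma 3.4, (5) and (8) give

$$
-C\epsilon\le\Delta\Phi_k\le\begin{cases}C\sqrt\epsilon\,(\omega_k+\ell)&L_k=2r,\\ C\sqrt\epsilon&L_k>2r,\end{cases} \tag{9}
$$

where $\omega_k$ is evaluated at the start of the window. By (6), the means then move by only $O(\sqrt\epsilon)=o(\ell)$. By continuity, (9) holds throughout the window.

By (6) and the lower bounds in (9),

$$
\Delta\omega_k\ge-\big(|A_k|^{-1}+|A_{k+1}|^{-1}\big)\Delta\Phi_k-C\epsilon .
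$$

So when $L_k=2r$, a good window multiplies $\omega_k+\ell$ by at least $1-C\sqrt\epsilon$. This quantity starts above $\eta=\ell e^\lambda$. Hence the first $c\lambda/\sqrt\epsilon$ windows are good.

If some window is not good, then $T\ge c\lambda\epsilon^{-2}$ and we are done. Otherwise, (5), (7) and (9) give $\sigma\le C\sqrt\epsilon+C\epsilon^2T$, so $T\ge c\epsilon^{-2}$.

It remains to improve this last bound when every gap is $2r$. Put $Z=\eta+\sum_{k<b}|\Phi_k|$. Then $Z(t_0)\le2\eta$, and both $\omega_k+\ell$ and $N$ are at most $CZ$. By (9), each window multiplies $Z$ by at most $1+C\sqrt\epsilon$. Therefore $\sigma\le C\eta\exp(C\epsilon^2T)$, which gives $T\ge c\lambda\epsilon^{-2}$. ∎

### Proof of Lemma 3.6

Consider tuples $(v_i)$ of continuous functions from $\overline\Omega$ to $Q$, with the uniform norm. They form a closed convex set. Given a tuple, let $u$ start from $v_i$ on $F_i$ and from $u^*$ elsewhere. This solution is admissible, so it is quiet on $[0,T]$ because $T<\tau(\epsilon)$.

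For $x\in\overline\Omega$, solve backward in time

$$
\partial_tY_i(x,t)=G[u(t)](x,Y_i(x,t)),\qquad Y_i(x,T_i)=\zeta_i(u(T_i)).
$$

By Lemma 3.1(a), the field points out of $Q$ at both endpoints. Thus $Q$ is invariant backward in time, and $Y_i(x,t)\in Q$ for $t\le T_i$.

The map $(v_i)\mapsto(Y_i(\cdot,0))$ is continuous, by (2) and Grönwall's inequality. Its image is equicontinuous, since

$$
|Y_i(x,0)-Y_i(x',0)|\le Ce^{CT}\|K(x,\cdot)-K(x',\cdot)\|_1 .
$$

The Arzelà–Ascoli and Schauder theorems give a fixed point. For $x\in F_i$, the functions $u(x,\cdot)$ and $Y_i(x,\cdot)$ then solve the same initial value problem, so they coincide. ∎

### Proof of Proposition 3.7

Fix any finite $T<\tau(\epsilon)$. In each case we apply Lemma 3.6 and derive the claimed upper bound for $T$. The cores start exactly at the values $c_k$, so by Lemma 3.1(b) they stay within $\gamma/2$ of them.

**Case 1: the smallest gap $L_j$ lies in $(r,2r)$.** Aim a set of measure $\mu$ at $p_j$ at time $T$. Its members remain in $Q$. Each is therefore at a distance in $[\gamma/2,r-\gamma]$ from every member of one core. Thus $D\ge c\epsilon$ on $[0,T]$, and (4) gives $T\le C/\epsilon$.

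**Case 2: $L_j=r$.** Use the same construction. Each deviating player is at a distance in $[r/4,r-\gamma/2]$ from the neighboring core on the other side of $p_j$. Hence $J(p_j,t)\ge c\epsilon$.

Put

$$
\Psi_k=\int_0^tJ(p_k,t')\,dt',\qquad \Psi_0=\Psi_b=0,\qquad \Psi=\sum_k\Psi_k .
$$

Then $\Psi\ge c\epsilon t$, and $\Psi_k=0$ unless $L_k=r$. Let $h_k=L_k-(a_{k+1}-a_k)$ be the amount by which gap $k$ has closed. Summation by parts, (5) and (6) give

$$
\sum_k\Psi_kh_k=\sum_i(\Psi_i-\Psi_{i-1})(a_i-c_i)=\sum_i\frac{(\Psi_i-\Psi_{i-1})^2}{|A_i|}+O(\epsilon\Psi)\ge c\Psi^2-C\epsilon\Psi .
$$

Consequently there are a constant $c'>0$ and a time $t_1=C\eta/\epsilon$ with the following property. At every $t\in[t_1,T]$, some gap with $L_k=r$ satisfies

$$
\gamma\ge h_k\ge2c'\Psi\ge4\eta .
$$

For this gap, the overlap $X=r-(u(y)-u(x))$ is at most $\gamma$ and has mean $h_k$ over $A_k\times A_{k+1}$. Since $\phi(h)/h$ increases,

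$$
\phi(X)\ge\frac{\phi(h_k/2)}{h_k/2}\,(X-h_k/2).
$$

Averaging gives $J(p_k,t)\ge c\phi(h_k/2)$, so $\dot\Psi\ge c\phi(c'\Psi)$. By Lemma 3.3(a) and (d),

$$
T\le t_1+C\int_{2\eta}^{\gamma}\frac{dh}{\phi(h)}\le\frac{C\eta}{\epsilon}.
$$

**Case 3: all gaps are at least $2r$, and $L_j>2r$.** Put $W=L_j-2r$ and $n=\lfloor W/r\rfloor+1$. For small $\beta>0$, consider the $2n$ points

$$
s_{i,\pm}=2\beta+(i-1)(r-4\beta)\pm\beta,\qquad1\le i\le n .
$$

They lie in $[\beta,W-\beta]$. The average of $\rho(s-s')$ over all ordered pairs of these points is at most

$$
\frac{\rho(0)+\rho(2\beta)}{2n}+\rho(r-6\beta)=\frac{\rho(0)+\rho''(0)\beta^2}{n}+o(\beta^2).
$$

Fix $\beta$ and $\theta>0$ so that this average is at most $(1-3\theta)\rho(0)/n$. These choices depend only on $\rho$ and $L_j$. Since $W<nr$, we may require

$$
\gamma<\beta,\qquad W+4\gamma<n(r-\gamma).
$$

Choose $F$ of measure $\mu$ in a fixed ball so small that $K_0\le K\le(1+\theta)K_0$ on $F\times F$, for some $K_0>0$. Split $F$ into $2n$ parts of equal measure, and aim them at the points $c_j+r+s_{i,\pm}$ at time $T$. At that time no deviating player is within $r$ of a core. With $P_0=\rho(0)\sum_k\iint_{A_k\times A_k}K$, monotonicity of the payoff gives

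$$
P(t)\le P(T)\le P_0+(1-2\theta)\,\frac{\rho(0)K_0\mu^2}{n}\qquad(t\le T). \tag{10}
$$

On $|z|\le r-\gamma$ we have $\rho(0)-\rho(z)\le Cz^2$ and $zf(z)\ge cz^2$. Therefore

$$
P(t)+CD(t)\ge\rho(0)\iint_{\{|u(x)-u(y)|\le r-\gamma\}}K . \tag{11}
$$

Pairs within a core contribute $P_0$ to the right side. Let $\mu'$ be the mass of the deviating players within $r-2\gamma$ of $c_j$ or $c_{j+1}$. Each is within $r-\gamma$ of an entire core, so together they contribute at least $c\mu'$.

The remaining deviating players lie in an interval of length $W+4\gamma$. Divide it into $n$ intervals of length less than $r-\gamma$. By the Cauchy–Schwarz inequality, these players contribute at least $\rho(0)K_0(\mu-\mu')^2/n$.

For small $\epsilon$, we have $c\mu'\ge2\rho(0)K_0\mu\mu'/n$. Hence the right side of (11) is at least $P_0+\rho(0)K_0\mu^2/n$. Comparison with (10) gives $D\ge c\epsilon^2$ on $[0,T]$, and so $T\le C\epsilon^{-2}$.

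**Case 4: every gap equals $2r$.** We work in the first gap. Put

$$
w_-=a_1+r-\eta,\qquad w_+=a_2-r+\eta,\qquad \omega=w_+-w_- .
$$

Choose disjoint sets with $|F_+|=|F_-|=\mu/3$ and $|F_0|=\mu/\lambda$. Aim $F_\pm$ at $w_\pm(T/2)$ at time $T/2$, and aim $F_0$ at $(w_+(T)+w_-(T))/2$ at time $T$. To apply Lemma 3.6, truncate these targets to $Q$. For a quiet solution the truncation has no effect.

By Lemma 3.1(c), the cores have oscillation $O(\epsilon)$, and $|\dot w_\pm|\le C\epsilon$. By Lemma 3.1(a), all deviating players remain in $[c_1-\gamma,c_2+\gamma]$, so the other gaps carry no flux. With $m=|A_1|^{-1}+|A_2|^{-1}$, equations (5) and (6) give

$$
\omega(t)=2\eta-m\Phi_1(t)+O(\epsilon). \tag{12}
$$

In particular, $\omega\le3\eta$, and $\omega$ is nonincreasing up to an error $O(\epsilon)$.

We use the following barrier principle and its mirror image. Suppose that a player on a moving curve always has positive velocity relative to the curve. If the player is below the curve at some time, then it was below the curve at all earlier times.

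*Step 1: the group $F_0$ stays near the middle.* We claim that, for a large constant $M$,

$$
\min(w_-,w_+)-M\lambda\ell\le u\le\max(w_-,w_+)+M\lambda\ell\qquad\text{on }F_0\times[0,T]. \tag{13}
$$

A player on the upper curve lies at a depth between $\eta+M\lambda\ell/2$ and $2\gamma$ inside the recognition radius of every member of $A_2$. By Lemma 3.3(b), the pull of $A_2$ is at least

$$
c\,\epsilon\ell\, e^{cM\lambda}\ge c\,\epsilon/\eta
$$

once $M$ is large. The player is at distance at least $r-\eta$ from $A_1$. So the pull of $A_1$, the pull of $F$, and the speed of the curve are all $O(\epsilon)$. The relative velocity is therefore positive. The lower curve is symmetric, and (13) holds strictly at time $T$. This proves the claim.

*Step 2: the groups $F_\pm$ shorten the gap.* We will choose a small constant $\theta\le1/10$, and then a large constant $M'\ge M$. Suppose first that $\omega(T/2)>2M'\ell$. Then $\omega\ge M'\ell$ on $[0,T/2]$. We claim that

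$$
|u-w_\pm|\le\theta\omega\qquad\text{on }F_\pm\times[0,T/2]. \tag{14}
$$

Consider an interval $[t_*,T/2]$ on which (14) holds with $2\theta$ in place of $\theta$. On this interval, by (13), no deviating player is deeper than $2\eta$ inside the recognition radius of a core. Hence

$$
|\dot w_\pm|\le C\epsilon\,\phi(2\eta)\le\epsilon\ell .
$$

Also by (13), the pull of $F_0$ on a member of $F_\pm$ has size at most

$$
C\frac{\epsilon}{\lambda}(\omega+M\lambda\ell)\le C\epsilon\omega\Big(\frac1\lambda+\frac M{M'}\Big). \tag{15}
$$

Take a member of $F_+$ on the curve $w_+-\theta\omega$. The pull of $F_-$ is at most $-c\epsilon\omega$, because $f'(0)>0$. The pull of $F_+$ is at most $C\theta\epsilon\omega$. The pull of $A_2$ is at most $C\phi(\eta)=C\epsilon\ell$, and the pull of $A_1$ is nonpositive. The velocity relative to the curve is thus at most

$$
\epsilon\omega\Big(-c+C\theta+\frac C\lambda+\frac{CM}{M'}\Big),
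$$

which is negative when $\theta$ is small and $M'$ is large.

Now take a member of $F_+$ on the curve $w_++\theta\omega$. By Lemma 3.3(c) with $s=\theta\omega/2$, the pull of $A_2$ is at least

$$
c\,\epsilon\theta^2\omega^2/\ell\ge c\,\theta^2M'\epsilon\omega .
$$

All other pulls, and the speed of the curve, are at most $C\epsilon\omega$ in size, with $C$ independent of $M'$. The relative velocity is positive when $M'$ is large.

The argument for $F_-$ is symmetric. Since $u=w_\pm$ on $F_\pm$ at time $T/2$, the barrier principle gives (14) on $[t_*,T/2]$. The bound with $2\theta$ thus improves to the bound with $\theta$. Velocities are uniformly bounded, so continuation backward in time proves (14) on all of $[0,T/2]$.

Next consider $V(t)=\int_{A_1\cup F_-}(u(t)-u_0)$, which equals $\Phi_1(t)+O(\epsilon)$. Interactions within $A_1\cup F_-$ cancel in $\dot V$. By (14), the pull of $F_+$ on $F_-$ contributes at least $c\epsilon^2\omega$. The only contribution that can be negative is the pull of $F_0$ on $F_-$, which is controlled by (15). For large $M'$, it follows that $\dot V\ge c\epsilon^2\omega$.

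By (12), the function $\tilde\omega=2\eta-mV$ differs from $\omega$ by $O(\epsilon)$, so $\tilde\omega'\le-c\epsilon^2\tilde\omega$. Hence

$$
\ell\le\tilde\omega(T/2)\le2\eta\,e^{-c\epsilon^2T},
$$

and $T\le C\lambda\epsilon^{-2}$.

*Step 3: the group $F_0$ completes the escape.* Suppose instead that $\omega(T/2)\le2M'\ell$. Put

$$
\tilde J(t)=J(c_1+\gamma,t)+J(c_2-\gamma,t).
$$

Each member of $F_0$ is within $(a_2-a_1)/2=r-\eta+\omega/2$ of one of the two means. By (13), it is at distance at least $r-2\gamma$ from both cores. Therefore

$$
\tilde J\ge c\,\frac\epsilon\lambda\,\phi\big(\eta-\omega/2-C\epsilon\big).
$$

For $T/2\le t\le T$, define

$$
H(t)=\eta-(M'+1)\ell+\frac m4\int_{T/2}^t\tilde J(t')\,dt' .
$$

Equations (5) and (12) give $H\le\eta-\omega/2-C\epsilon\le2\gamma$. Thus $\dot H\ge c(\epsilon/\lambda)\phi(H)$. By Lemma 3.3(b) and (d),

$$
\frac T2\le\frac{C\lambda}{\epsilon}\int_{\eta-(M'+1)\ell}^{2\gamma}\frac{dh}{\phi(h)}\le\frac{C\lambda}{\epsilon}\cdot\frac{\eta^2}{\epsilon\ell}=\frac{C\lambda}{\epsilon^2}.
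$$

The four cases cover all profiles, and $T<\tau(\epsilon)$ was arbitrary. Lemma 3.3(a) converts the bounds in Cases 2 and 4 into the stated values of $\Theta$. ∎
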